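# Fine-Grained Parallel Enumeration of Simple, Temporal, and Hop-Constrained Cycles without Loss of Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Johnson algorithm enumerates the simple cycles of a directed graph by a backtracking search in which each subtree of the recursion is pruned using information from earlier subtrees. Existing fine-grained parallel algorithms give up part of this pruning. We show that the loss can be avoided. First, we give an exact formula for the number of recursive calls of the Johnson algorithm, which shows that this number does not depend on the order of the adjacency lists. Next, for every fixed $\varepsilon>0$, we give a deterministic parallel algorithm that enumerates the simple cycles through a given vertex or edge in depth $O(e^{1+\varepsilon})$, where $e$ is the number of edges. It makes only recursive calls that the sequential Johnson algorithm makes, and on every input its work is within a constant factor of the sequential running time. The previous work-efficient algorithm has depth $O(ne)$ on $n$ vertices and matches only the worst-case bound of the Johnson algorithm. Finally, we obtain the same guarantees for the closing-time search for temporal cycles without bundling and, with depth $O((Le)^{1+\varepsilon})$, for the BS-DFS search for cycles of at most $L$ edges in graphs without parallel edges.

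## 1 Introduction

Cycle enumeration is used to find feedback loops in circuits and biological networks and circular payments in financial data. Its basic operation is a *search*, which reports all simple cycles through one starting vertex or edge, possibly under a temporal or a hop constraint. A few searches often account for most of the running time. A scalable algorithm must therefore be *fine-grained*: it must divide a single search among many threads [1].

**Parallelisation challenges.** The Johnson algorithm [3] blocks vertices from which it has failed to close a cycle and avoids them in later branches of the recursion. Branches that run concurrently cannot learn from each other in this way. Blanuša, Atasu, and Ienne [1, 2] identify this dependence on depth-first order as the main obstacle to parallelisation, and they offer two responses. Their fine-grained Johnson algorithm has small depth, but it is not work-efficient. Their fine-grained Read-Tarjan algorithm is work-efficient, but its depth bound is larger by a factor of $n$. It also prunes less, and it can perform $\Omega(n)$ times the work of the sequential Johnson algorithm (see Section 4).

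We ask whether this choice is necessary. *Can a search keep all the pruning of the sequential Johnson algorithm, on every input, and still have nearly linear depth?*

**Table 1.** Work and depth of a search for simple cycles. The first three rows are as stated in [1]. Here, $c$ is the number of cycles, $s$ the number of maximal simple paths, and $p$ the number of threads. The time $T_{\rm seq}\in O(n+e+ec)$ is that of the sequential Johnson search on the given input, and $\varepsilon>0$ is any constant.

| Parallel algorithm | Work | Depth |
|---|---|---|
| Coarse-grained algorithms | $O(n+e+ec)$ | $O(ec)$ |
| Fine-grained Johnson | $O(n+e+\min\{pce,se\})$ | $O(e)$ |
| Fine-grained Read-Tarjan | $O(n+e+ec)$ | $O(ne)$ |
| This paper | $O(T_{\rm seq})$ | $O(e^{1+\varepsilon})$ |
| This paper | $O(T_{\rm seq}\log e)$ | $e^{1+o(1)}$ |

**Contributions.** We answer the question affirmatively.

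*(i) The exact work of the Johnson algorithm.* We express the number of calls at each vertex in terms of the graph and the starting point alone (Theorem 1). The order of exploration decides which branch pays for blocking a vertex, but it has no effect on the total.

*(ii) Parallelisation without loss of pruning.* We introduce a mechanism called *certify-and-split*, which gives the last two rows of Table 1 (Theorem 3). Each task interleaves the sequential algorithm with a second process, which computes everything that the waiting branches could have learned from earlier ones. The first process pays for the work of the second, and the second bounds the depth of the first. The algorithm is deterministic, and its tasks share only immutable data.

*(iii) Temporal and hop-constrained cycles.* The mechanism also applies to the closing-time search underlying 2SCENT [7], without bundles, and to BS-DFS [9] on graphs without parallel edges. The work is again proportional to the sequential time on every input. The depths are $O(e^{1+\varepsilon})$ and $O((Le)^{1+\varepsilon})$, respectively, where $L$ is the hop constraint (Theorems 4 and 5). No work or depth bounds are given for the corresponding parallel algorithms in [1].

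Our results are theoretical. The depth bound for simple cycles uses the decremental reachability algorithm of van den Brand et al. [11], which we do not expect to be practical. The data structures for temporal and hop-constrained cycles are elementary.

**Paper structure.** Sections 2 and 3 cover related work and background. Section 4 analyses the sequential Johnson algorithm, and Section 5 parallelises it. Section 6 treats constrained cycles, and Section 7 concludes.

## 2 Related work

**Simple cycle enumeration algorithms.** The algorithms of Johnson [3], Read and Tarjan [4], and Szwarcfiter and Lauer [5] spend linear time per cycle in the worst case. For undirected graphs, Birmelé et al. [6] reach optimal sequential time by maintaining a dynamic certificate of which branches lead to a solution. Our certificates serve a similar purpose. We are not aware of an earlier exact count of the calls of the Johnson algorithm.

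**Temporal and hop constraints.** Kumar and Calders [7] extend blocking to temporal graphs using closing times. Peng et al. [8] extend it to hop constraints using barriers in BC-DFS, the algorithm parallelised in [1]. Bauernöppel and Sack [9] recently showed that BC-DFS can miss solutions and gave a correct replacement, BS-DFS, which we use instead. Rizzi et al. [10] avoid fruitless branches by recomputing distances in each call.

**Parallel algorithms.** The closest work is that of Blanuša et al. [1, 2]. Handing off branches near the root of the recursion is standard in parallel backtracking [15]. Heartbeat scheduling [16] and budgeted reverse search [17] pay for task creation with sequential work already done. We borrow both ideas, together with the practice of running two processes in lockstep until one finishes [12]. Those scheduling methods assume independent subproblems, which the branches of the Johnson algorithm are not.

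Another way to reduce depth is to use randomised parallel reachability [18, 19] inside the Read-Tarjan algorithm. This may give smaller depth than ours on dense graphs, but it adds polylogarithmic factors to the work and does not recover the pruning of the Johnson algorithm.

## 3 Background

### 3.1 Preliminaries

Let $\mathcal G$ be a directed graph with $n$ vertices and $e$ edges, without loops or isolated vertices. Parallel edges are allowed except in Section 6.3. The out-degree of $v$ is $d(v)$. A search starts from a vertex $v_0$ with $d(v_0)\ge1$. A search from an edge is the special case in which the other edges leaving $v_0$ are discarded.

A **search path** $\Pi$ is a simple path that starts at $v_0$. It is a sequence of $|\Pi|$ edges, and in set expressions it stands for its vertices. Its last vertex is $\mathrm{last}(\Pi)$. We write $\Pi+a$ for its extension by an edge $a$ and $\Pi^-$ for $\Pi$ without its last edge. The path with no edges is *trivial*. A search path is **live** if it is trivial or a prefix of a cycle to be enumerated. The live paths form a tree under extension.

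For simple cycles, define the **dead set**
$$D(\Pi)=\{x\ne v_0 : \text{every path from $x$ to $v_0$ contains a vertex of } \Pi\setminus\{v_0\}\}.$$
For the trivial path, we put $D(\Pi^-)=\emptyset$. Three facts follow from the definition.

* **(D1)** $D(\Pi)$ contains $\Pi\setminus\{v_0\}$ and can only grow when $\Pi$ is extended.
* **(D2)** Every edge leaving a vertex of $D(\Pi)\setminus\Pi$ enters $D(\Pi)$.
* **(D3)** If $a$ leads from $\mathrm{last}(\Pi)$ to $u\neq v_0$, then $\Pi+a$ is a live path if and only if $u\notin D(\Pi)$.

### 3.2 Work and depth

We use a unit-cost shared memory with concurrent reads, in which a pointer or a timestamp fits in a word. Spawning a task and allocating uninitialised memory take constant time. The *work* $W$ is the total number of operations, and the *depth* $T_\infty$ is the length of the longest chain of dependent operations. A greedy schedule on $p$ threads takes time $T_p\le W/p+T_\infty$ [20].

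Paths are stored using parent pointers, so that a path is extended, passed to a task, or reported in constant time. Writing out each cycle in a separate task would add the output size to the work, as it does to the sequential time, and $O(n)$ to the depth.

We write $T_{\rm seq}$ for the running time of the sequential search on the given input, excluding the initialisation of its arrays.

### 3.3 The Johnson algorithm

Algorithm 1 starts with Search($v_0$), an empty set $\mathit{Blk}$ of blocked vertices, and empty lists $\mathit{Blist}$. One flag per edge keeps the lists free of duplicates.

**Algorithm 1: the Johnson search**

```
Search(v):
    add v to Blk;  found = false
    for each edge v→u:                                   // edge loop
        if u = v0:  report the cycle;  found = true
        else if u ∉ Blk and Search(u):  found = true
    if found:  Unblock(v)                                // closing phase
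    else:  add each edge v→u to Blist[u]
    return found

Unblock(y):
    remove y from Blk
    for each edge w→y in Blist[y]:
        remove it from Blist[y];  if w ∈ Blk:  Unblock(w)
```

We name each call of Search by the path that leads to it. A call *succeeds* if it returns true and *fails* otherwise. An iteration of the edge loop is an *edge visit*. There are no more list insertions than edge visits, and each step of unblocking can be charged to an insertion or a call. Hence $T_{\rm seq}$ is proportional to the number of edge visits.

## 4 The exact work of the Johnson algorithm

We first relate the blocked vertices to the dead sets. The following lemma is essentially Johnson's correctness argument [3].

**Lemma 1.** *Outside closing phases, let $\Pi$ be the innermost open call. Then:*

*(a) every vertex of $\Pi$ is blocked;*

*(b) if $x\in\mathit{Blk}\setminus\Pi$, then every edge $x\to y$ is in $\mathit{Blist}[y]$;*

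*(c) if $\mathit{Blist}[y]$ is not empty, then $y\in\mathit{Blk}\setminus\{v_0\}$;*

*(d) $\mathit{Blk}\subseteq D(\Pi)\cup\{v_0\}$.*

*Moreover, the closing phase of a nontrivial call $\Pi$ unblocks no vertex of $D(\Pi^-)\cup\{v_0\}$.*

*Proof.* By (b) and (c), a path from a vertex of $\mathit{Blk}\setminus\Pi$ stays in $\mathit{Blk}\setminus\{v_0\}$ up to and including its first vertex on $\Pi$. Thus (d) follows from (b), (c), and (D1). We prove the rest by induction on time.

Opening a call preserves (a)–(c). During a failing call at $v$, nothing is unblocked. When its edge loop ends, every neighbour of $v$ is therefore blocked and differs from $v_0$. So its closing phase also preserves (a)–(c).

Now let a nontrivial call $\Pi$ succeed. We show, in order of unblocking, that each unblocked vertex lies outside $D(\Pi^-)\cup\{v_0\}$. This holds for $\mathrm{last}(\Pi)$, because a cycle with prefix $\Pi$ was reported, and that cycle is simple by (a). Suppose that it holds for $y$ and that $w$ is unblocked through an edge $w\to y$.

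If $w\notin\Pi^-$, the claim for $w$ follows from (D2). Otherwise, let $\Pi_w$ be the prefix of $\Pi^-$ that ends at $w$. Edges leaving $w$ are inserted only when a call at $w$ closes, so $w\to y$ was already in $\mathit{Blist}[y]$ when the call $\Pi_w$ opened. Applying (c) and (d) at that moment gives $y\in D(\Pi_w)\subseteq D(\Pi^-)$, a contradiction.

Hence (a) survives the closing phase. So does (b), because the source of every removed edge ends up unblocked, and so does (c), because the list of every unblocked vertex is emptied. ∎

By (d) and (D3), every live path is called exactly once. All other calls fail. To count them, define for each live path $\Pi$
$$K(\Pi)=\{x\in D(\Pi)\setminus D(\Pi^-) : \text{some search path that properly extends $\Pi$ ends at } x\}.$$
These vertices die at $\Pi$ but can still be reached from its end.

**Theorem 1.** *The number of calls that the Johnson search makes at a vertex $x$ equals the number of live paths $\Pi$ with $x\in K(\Pi)\cup\{\mathrm{last}(\Pi)\}$. Consequently, the number of edge visits is*
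$$J=\sum_{\Pi\text{ live}}\Big(d(\mathrm{last}(\Pi))+\sum_{x\in K(\Pi)}d(x)\Big).$$
*Neither number depends on the order of the adjacency lists.*

*Proof.* We give a bijection between the calls at $x$ that are not live and the live paths $\Pi$ with $x\in K(\Pi)$.

Let $\Sigma$ be such a call, and let $\Sigma'$ be its longest live prefix. By (D3) and (D2), all vertices of $\Sigma$ after $\Sigma'$ lie in $D(\Sigma')$. Map $\Sigma$ to its shortest prefix $\Pi$ with $x\in D(\Pi)$. This is a prefix of $\Sigma'$, so it is live, and $\Sigma$ witnesses that $x\in K(\Pi)$.

All calls mapped to $\Pi$ occur during the edge loop of $\Pi$. By Lemma 1 and (D1), no vertex of $D(\Pi)$ is unblocked during that loop. Thus $x$ is called at most once in it, and the map is injective.

For surjectivity, let $x\in K(\Pi)$. By Lemma 1(d), $x$ is not blocked when $\Pi$ opens. Choose a search path $\Sigma$ that properly extends $\Pi$ and ends at $x$. It is not live, and its longest live prefix $\Sigma'$ extends or equals $\Pi$. The call $\Sigma'$ visits the next edge of $\Sigma$. After that visit, the head of the edge is blocked: either it was blocked before, or its call has just failed. By Lemma 1(b) and (c), all later vertices of $\Sigma$ are then blocked as well. Therefore $x$ was called during the edge loop of $\Pi$. Since $x\in D(\Pi)\setminus D(\Pi^-)$, that call is not live and is mapped to $\Pi$. ∎

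Along one branch of the tree of live paths, the sets $K(\Pi)\cup\{\mathrm{last}(\Pi)\}$ are disjoint. If the search finds $c$ cycles, the tree has at most $\max\{c,1\}$ leaves. This recovers the classical bound $J\le e\max\{c,1\}$.

That bound can be far from the actual cost. Take an edge $v_0\to v_1$, a chain of $q$ diamonds from $v_1$ to $v_2$, an edge $v_2\to v_0$, and a path $v_2\to b_1\to\dots\to b_q\to v_1$. Here, a diamond consists of two internally disjoint two-edge paths with the same ends. This variant of an example in [1] has $n,e\in\Theta(q)$ and $c=2^q$. The only nonempty set $K$ is $K(v_0\to v_1)=\{b_1,\dots,b_q\}$, so $J\in\Theta(c)$. If $v_2\to v_0$ is listed before $v_2\to b_1$, the Read-Tarjan algorithm, even with the improvements of [1], traverses $b_1,\dots,b_q$ once per cycle and performs $\Omega(nc)$ work.

## 5 Fine-grained parallel Johnson without loss of pruning

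We first determine what a branch needs to know in order to run on its own. We then present the mechanism that supplies this knowledge and analyse it.

### 5.1 Fine-grained parallelisation challenges

For a nontrivial live path $\Pi$, the **isolated execution** of $\Pi$ runs the call $\Pi$ from the state in which $\mathit{Blk}=D(\Pi^-)\cup\{v_0\}$ and all lists are empty.

**Lemma 2.** *The isolated execution of $\Pi$ is the sequential execution of the call $\Pi$ with the calls at vertices of $D(\Pi^-)$ omitted. All omitted calls fail, and the remaining calls perform the same closing phases.*

*Proof.* Let $D=D(\Pi^-)$, and let $X$ be the set of vertices outside $D\cup\{v_0\}$. We show that the two executions agree on the blocked status and the list of every vertex of $X$. They agree just before $\Pi$ opens, by Lemma 1(c) and (d).

Both executions treat an edge into $X\cup\{v_0\}$ in the same way. The isolated execution skips an edge into $D$. The sequential one either skips it or calls a vertex of $D\setminus\Pi^-$. By (D2), that call and its descendants stay in $D$, fail, and change only the status and the lists of vertices of $D$.

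Finally, consider a closing phase at a vertex of $X$. If the call has failed, both executions insert the same edges. If it has succeeded, both start unblocking in $X$. The lists of vertices of $X$ are identical and contain only edges with sources in $X$. The two unblocking procedures therefore coincide and never reach $D$. ∎

The dead set thus contains everything that earlier branches could contribute. The difficulty is its cost. Recomputing it takes $O(e)$ time per level, which gives depth $O(ne)$. A decremental reachability structure maintains it in almost linear total time along one branch, but an expensive update may recur in every branch. Moreover, such a structure also processes dead vertices that the Johnson algorithm never reaches, so its work need not be bounded by $T_{\rm seq}$.

### 5.2 Certify-and-split

We describe the mechanism in a form that also covers Section 6. Consider a sequential backtracking search in which a call $\Pi$ consists of an edge loop and a closing phase. The loop runs through a list of edges leaving $\mathrm{last}(\Pi)$ that is determined by $\Pi$. Visiting an edge $a$ takes constant time, apart from the possible child call $\Pi+a$. Every live path is called, and in a live call every listed edge into $v_0$ yields a reported cycle. Closing phases neither report cycles nor make calls.

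**Definition 1.** Let $U\ge e$. Such a search is *$U$-certifiable* if each live path $\Pi$ has a *certificate* $C(\Pi)$, an array with $O(1)$ words per vertex, with the following properties.

* **(C1)** For a listed edge $a$ that does not enter $v_0$, one can decide from $C(\Pi)$ in constant time whether $\Pi+a$ is live.
* **(C2)** Every nontrivial live call $\Pi$ has an isolated execution, in which each initial array entry is computed from $C(\Pi^-)$ in constant time. It makes a subsequence of the calls of the sequential execution of $\Pi$ and reports the same cycles. Each of its calls, excluding children, costs at most a constant times as much as in the sequential execution.
* **(C3)** A deterministic program computes the certificate of the trivial path and updates it as edges are appended one at a time. Along any live path, it takes at most $U$ steps in total and uses addresses bounded by $U^{O(1)}$.

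The isolated execution of the trivial path is the sequential search itself.

**Sharing certificates.** Fix an integer $k\ge1$ and let $F=2^{\lceil(\log_2U)/k\rceil}\le2U^{1/k}$. We store the memory of the program in (C3) in a tree of fan-out $F$ and height $O(k)$, with null pointers for unused subtrees. A write copies the nodes on one root-to-leaf path, which is the standard path-copying method of persistence [14]. A read then costs $O(k)$ and a write costs $O(kF)$. Old versions never change, so a certificate and the accompanying program state can be passed to a task in constant time.

**Tasks.** A task interleaves two processes on one thread. Its **worker** performs an isolated execution. The worker's private arrays are initialised lazily [21, Exercise 2.12]: an entry is filled in on first use from the certificate with which the task was spawned. Thus a worker starts in $O(k)$ time, and each of its steps costs $O(k)$. The step that visits an edge also reports the cycle or opens the child call, if there is one.

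The task's **scout** computes the certificate of the **anchor**, which is the outermost call for which the task is still responsible. When the scout finishes, the unvisited branches of the anchor become new tasks, and the anchor moves one level deeper on the worker's stack. Algorithm 2 gives the details. The first task receives the trivial path and the initial state of the program.

**Algorithm 2: Task(Π, C)**, where Π is live and C = C(Π⁻)

```
 1  start a worker on the isolated execution of Π
 2  loop                                               // Π is the anchor
 3      start a scout that computes C(Π) from C
 4      while the scout has not finished:
 5          if the worker has completed the edge loop of Π:  return
 6          run the worker for one step and the scout for k time units
 7      C = C(Π)
 8      for each edge a of the call Π that the worker has not visited:
 9          if a enters v0:  report the cycle Π+a
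10          else if Π+a is live:  spawn Task(Π+a, C)
11      if the call Π has an open child Π' that is live
           and has not completed its edge loop:  Π = Π'
12      else return
```

We call an iteration of lines 3–12 a *stage* and an execution of line 6 a *round*. After line 7, the worker never resumes the call $\Pi$. Hence its steps always form an initial segment of its isolated execution, and it needs no results from the tasks that were spawned.

### 5.3 Theoretical analysis

In the next three statements, the search is $U$-certifiable.

**Proposition 1.** *Algorithm 2 reports each cycle of the sequential search exactly once and reports nothing else.*

*Proof.* Workers report only valid cycles by (C2), and line 9 does so because anchors are live. We claim that if $\Pi$ becomes the anchor of a task, then that task and its descendants report each cycle with prefix $\Pi$ exactly once. We use induction from longer to shorter paths. Lines 8–10 of earlier stages concern only cycles that do not have prefix $\Pi$.

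If the stage ends in line 5, the claim follows from (C2). Otherwise, consider an edge of the call $\Pi$ at line 7. If its visit is complete, the worker has reported all cycles that continue with it. If it is unvisited, lines 9 and 10 handle these cycles, by induction. At most one edge remains, and it leads to an open child $\Pi'$. If $\Pi'$ is not live or has completed its edge loop, it has no cycles left to report. Otherwise it becomes the anchor, and induction applies. ∎

**Theorem 2.** *Each call and each edge visit of the workers, and each edge visit in line 8, corresponds to a distinct call or edge visit of the sequential search. The total work of Algorithm 2, including that of the scouts, is $O(kT_{\rm seq})$.*

*Proof.* Call the path with which a task is spawned its *root*. A worker calls only paths that have its root as a prefix. It calls no path that has the root $\Pi+a$ of a child task as a prefix, because it had not visited $a$ at line 8 and never resumes $\Pi$. Among the roots spawned by one task, none is a prefix of another. It follows that no path is called by two workers.

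By (C2), every path called by a worker is also called by the sequential search. Each edge of such a call is visited at most once, either by the worker or in line 8. This proves the first statement. By the cost bound in (C2), the workers take $O(T_{\rm seq})$ steps in total.

Every round contains a worker step and costs $O(k)$, including the time given to the scout. Each iteration of line 8 also costs $O(k)$. The remaining cost is $O(k)$ per stage, and different stages have different live calls as anchors. ∎

Theorem 2 does not use the time bound in (C3). However expensive a certificate is, its scout is abandoned as soon as the worker finishes. The time bound is needed only for the depth.

**Lemma 3.** *The depth of Algorithm 2 is $O(kU^{1+1/k})$.*

*Proof.* Let $u(\Pi)$ be the number of program steps needed to obtain $C(\Pi)$ from its predecessor. The scout needs $O(kFu(\Pi))$ time units and receives $k$ in each round. The stage with anchor $\Pi$ therefore takes time
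$$O\big(k\,(Fu(\Pi)+d(\mathrm{last}(\Pi))+1)\big).$$
For nontrivial $\Pi$, this stage either directly follows the stage with anchor $\Pi^-$ or is spawned by it. There are no other dependencies between stages. Hence every chain of dependent operations lies within stages whose anchors are prefixes of one live path. Over these prefixes, the values $u$ sum to at most $U$ and the degrees sum to at most $e\le U$. There are at most $n\le2e$ prefixes, so the total is $O(kFU)$. ∎

To apply these results to the Johnson algorithm, we use the following theorem of van den Brand et al. [11, Theorem 1.8 and Corollary 1.9]. *In a directed graph with $e$ edges that undergoes edge deletions, the strongly connected components, and the set of vertices reachable from a fixed vertex, can be maintained explicitly and deterministically in total time $e^{1+o(1)}$.*

**Theorem 3.** *For every fixed $\varepsilon>0$, the simple cycles through a given vertex or edge can be enumerated deterministically with work $O(T_{\rm seq})$ and depth $O(e^{1+\varepsilon})$, where $T_{\rm seq}$ is the time of the Johnson search on the same input. They can also be enumerated with work $O(T_{\rm seq}\log e)$ and depth $e^{1+o(1)}$. In both cases, only calls of the sequential search are made, each at most once.*

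*Proof.* Let $C(\Pi)$ be the indicator array of $D(\Pi)$. Property (C1) is (D3), and (C2) is Lemma 2. For (C3), maintain the vertices reachable from $v_0$ in the reversed graph, and delete all edges incident to a vertex when it is appended to the path. The unreachable vertices are exactly those of $D(\Pi)$. Thus the search is $U$-certifiable with $U=e^{1+o(1)}$. Apply Proposition 1, Theorem 2, and Lemma 3 with $k=\lceil2/\varepsilon\rceil$ or with $k=\lceil\log_2U\rceil$. ∎

**Corollary 1.** *For every fixed $\varepsilon>0$, all $c$ simple cycles of a directed graph can be enumerated deterministically with work $O(n+e+ec)$ and depth $O(e^{1+\varepsilon})$.*

*Proof.* Number the vertices. Johnson's outer loop starts a search from vertex $i$ only if $i$ lies on a cycle of the subgraph induced by $\{i,\dots,n\}$. It finds these vertices, of which there are at most $c$, in total time $O(e+ec)$ [3]. They can also be found in time $e^{1+o(1)}$ by deleting the vertices in order while maintaining the strongly connected components. Run the two methods in lockstep until one finishes. Then, for all these vertices in parallel, extract the component in time $O(e)$ and apply Theorem 3. A search that finds $c_i\ge1$ cycles takes $O(ec_i)$ work. ∎

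### 5.4 Summary

On $p$ threads, a search takes time $O(T_{\rm seq}/p+e^{1+\varepsilon})$. Its speedup over the sequential Johnson algorithm is therefore $\Omega(p)$ whenever $p\le T_{\rm seq}/e^{1+\varepsilon}$. An algorithm that extends paths one edge at a time has worst-case depth $\Omega(n)$, so on graphs with $e\in O(n)$ our depth is optimal among such algorithms up to the factor $e^\varepsilon$.

There is also an elementary variant, in which the scout computes each dead set in a fresh array by a backward search from $v_0$. It needs neither [11] nor persistent memory. A stage then takes $O(e)$ time, and the same proofs give work $O(T_{\rm seq})$ and depth $O(ne)$.

## 6 Parallelising constrained cycle search

We now verify Definition 1 for two extensions of the Johnson algorithm. In each case, the certificate is the exact quantity that the sequential search estimates.

### 6.1 Cycles in a time window

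Once the starting edge is fixed, a time window is a constant-time test on edges. The same is true of the usual rules that prevent a cycle from being found by several searches. The workers and lines 8–10 apply this test as the sequential search does, and the first scout applies it when initialising its data structure. The bounds for a search are unchanged. Searches from different starting edges can be launched in parallel with additional depth $O(\log e)$.

### 6.2 Temporal cycles

Let each edge have a positive timestamp, and let the lists of incoming and outgoing edges be sorted by timestamp. A walk is *temporal* if its timestamps strictly increase. Algorithm 3 enumerates the simple temporal cycles that start at $v_0$. It is a plain form of the closing-time search of Kumar and Calders [7], in which parallel edges are handled individually. It starts with TSearch($v_0,0$), all closing times $\mathit{ct}$ equal to $\infty$, and empty lists. Lists are kept in insertion order without duplicates.

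**Algorithm 3: the closing-time search**

```
TSearch(v, τ):
    ct[v] = τ;  latest = τ
    for each edge v→u with timestamp t > τ:              // edge loop
        if u = v0:  report the cycle;  latest = max(latest, t)
        else if t < ct[u] and TSearch(u, t):  latest = max(latest, t)
        else:  add the edge to Blist[u]
    if latest > τ:  TUnblock(v, latest)                  // closing phase
    return latest > τ

TUnblock(y, t):
    if t > ct[y]:
        ct[y] = t
        remove from Blist[y] all edges with timestamp below t
        for each removed edge w→y with timestamp t':  TUnblock(w, t')
```

For $x\ne v_0$, let $\gamma_\Pi(x)$ be the largest first timestamp of a temporal walk from $x$ to $v_0$ that avoids $\Pi\setminus\{v_0\}$. Put $\gamma_\Pi(x)=0$ if there is no such walk, as is the case when $x\in\Pi$. These values can only decrease when $\Pi$ is extended.

**Lemma 4.** *Outside closing phases, let $\Pi$ be the innermost open call of Algorithm 3. Then:*

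*(a) each vertex of $\Pi$ has the closing time set when its call opened;*

*(b) if $x\notin\Pi$, every edge $x\to y$ with timestamp above $\mathit{ct}[x]$ is in $\mathit{Blist}[y]$;*

*(c) every edge in $\mathit{Blist}[y]$ has timestamp at least $\mathit{ct}[y]$, and $\mathit{Blist}[v_0]$ is empty;*

*(d) $\mathit{ct}[x]\ge\gamma_\Pi(x)$ for all $x\ne v_0$.*

*Moreover, every invocation TUnblock($y,t$) in the closing phase of a nontrivial call $\Pi$ has $y\notin\Pi^-$ and $t\le\gamma_{\Pi^-}(y)$.*

*Proof.* Suppose that a temporal walk leaves $x\notin\Pi$ after time $\mathit{ct}[x]$. By (b) and (c), its next vertex $y$ is not $v_0$, and it can leave $y$ only after time $\mathit{ct}[y]$. Repeating the argument shows that the walk meets $\Pi\setminus\{v_0\}$ before it can reach $v_0$. Thus (d) follows from (b) and (c). We prove the rest by induction on time.

Opening a call only lowers a closing time, and by (a) no vertex of the current path is called again. An edge with timestamp $t$ enters $\mathit{Blist}[u]$ only if $t\ge\mathit{ct}[u]$, because a failed call leaves $\mathit{ct}[u]=t$. These steps preserve (a)–(c).

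Consider the closing phase of a nontrivial call $\Pi$ at $v$. The last assertion holds for its first invocation of TUnblock, as witnessed by a reported cycle. Suppose that it holds for TUnblock($y,t$), and that this invocation removes an edge $w\to y$ with timestamp $t'<t$. If $w\notin\Pi^-$, then $\gamma_{\Pi^-}(w)\ge t'$, as required. Otherwise, the edge was already in the list just before the open call $\Pi_w$ at $w$ opened its current child. At that moment,
$$t'\ge\mathit{ct}[y]\ge\gamma_{\Pi_w}(y)\ge\gamma_{\Pi^-}(y)\ge t,$$
a contradiction. This proves the last assertion, preserves (a), and shows that no edge leaving $\Pi^-$ is removed.

TUnblock preserves (c). It also preserves (b), because the source of a removed edge receives a closing time at least equal to the edge's timestamp. It remains to check (b) for $v$, which leaves the path with $\mathit{ct}[v]=\mathit{latest}$. Every later edge leaving $v$ was put in a list during the edge loop. The closing phases of descendants did not remove it, as just shown, and the present closing phase removes only earlier edges. ∎

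Deleting closed subwalks from a temporal walk keeps it temporal and does not lower its first timestamp. Hence a listed edge into $u\ne v_0$ with timestamp $t$ extends $\Pi$ to a live path if and only if $t<\gamma_\Pi(u)$. By Lemma 4(d), every live path is called.

**Theorem 4.** *For every fixed $\varepsilon>0$, given adjacency lists sorted by timestamp, the temporal cycles that start with a given vertex or edge can be enumerated deterministically with work $O(T_{\rm seq})$ and depth $O(e^{1+\varepsilon})$, where $T_{\rm seq}$ is the time of Algorithm 3. They can also be enumerated with work $O(T_{\rm seq}\log e)$ and depth $O(e\log e)$.*

*Proof.* We show that Algorithm 3 is $O(e)$-certifiable with $C(\Pi)=\gamma_\Pi$. Property (C1) was shown above.

For (C2), let $\gamma=\gamma_{\Pi^-}$, and start the isolated execution with closing times $\mathit{ct}'=\gamma$ and empty lists. Call an edge into $y\ne v_0$ *useful* if its timestamp is below $\gamma(y)$, and *useless* otherwise. We maintain three relations between the two executions:

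* $\mathit{ct}'[x]=\min\{\mathit{ct}[x],\gamma(x)\}$ for $x\ne v_0$;
* corresponding lists contain the same useful edges in the same order;
* each list of the isolated execution is a subset of the sequential one.

They hold initially by Lemma 4(c) and (d). Both executions treat useful edges and edges into $v_0$ alike.

The isolated execution does not follow a useless edge. If the sequential one does, it calls some $u\notin\Pi^-$ at a time $t\ge\gamma(u)$. By the definition of $\gamma$, all edges visited by this call and its descendants are useless. These calls therefore fail, insert only useless edges, and never lower $\mathit{ct}[x]$ below $\gamma(x)$. Both executions then add the original edge to its list, and the relations persist.

By Lemma 4, each TUnblock($y,t$) has $t\le\gamma(y)$. Thus $t>\mathit{ct}[y]$ holds if and only if $t>\mathit{ct}'[y]$, and only useful edges are removed. The two unblocking procedures coincide, except that the isolated one may scan shorter lists. This proves (C2).

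For (C3), initially mark all edges that do not leave $v_0$. Let $g(x)$ be the largest timestamp of a marked edge leaving $x$, or $0$ if there is none. When a vertex joins the path, unmark its outgoing edges. Initially and after each such change, repeatedly unmark any edge into a vertex $y\ne v_0$ whose timestamp is at least $g(y)$.

No edge of a walk that witnesses a value of $\gamma_\Pi$, ending at its first visit to $v_0$, is ever unmarked, since its successor on the walk would have to be unmarked first. Conversely, when the process stops, every marked edge enters $v_0$ or has a later marked successor, and no marked edge leaves $\Pi$. Hence $g=\gamma_\Pi$. The process needs one pointer into each sorted list, moving only towards earlier timestamps, and so takes $O(e)$ time in total.

The bounds now follow from Theorem 2 and Lemma 3. ∎

### 6.3 Hop-constrained cycles

As in [9], assume that there are no parallel edges. BS-DFS enumerates the simple cycles through $v_0$ with at most $L\le n$ edges. It keeps a barrier $b[x]$ for each vertex, initially $0$. A call $\Pi$ at $v$ acts on an edge $v\to u$ only if $b[u]+|\Pi|<L$. It then reports a cycle if $u=v_0$ and calls $u$ if $u\notin\Pi$.

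A failing call closes by setting $b[v]=L-|\Pi|+1$. A successful call sets $b[v]$ to the smallest number of edges from $v$ to $v_0$ on a cycle reported during the call. It then propagates this value backwards in breadth-first order: when $y$ is processed, each predecessor $w\notin\Pi$ with $b[w]>b[y]+1$ receives the barrier $b[y]+1$ and is queued.

Let $\mathrm{dist}_\Pi(x)$ be the distance from $x$ to $v_0$ avoiding $\Pi\setminus\{v_0\}$, and let $\beta_\Pi(x)=\min\{L,\mathrm{dist}_\Pi(x)\}$. We use the following result of Bauernöppel and Sack [9, Lemma 2, Corollary 2, and Section 5]. *BS-DFS reports exactly the required cycles, and whenever a call $\Pi$ tests an edge, $b[x]\le\beta_\Pi(x)$ holds for all $x\notin\Pi$.*

**Theorem 5.** *For every fixed $\varepsilon>0$, in a graph without parallel edges, the simple cycles of at most $L$ edges through a given vertex or edge can be enumerated deterministically with work $O(T_{\rm seq})$ and depth $O((Le)^{1+\varepsilon})$, where $T_{\rm seq}$ is the time of BS-DFS. They can also be enumerated with work $O(T_{\rm seq}\log e)$ and depth $O(Le\log e)$.*

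*Proof.* Let $C(\Pi)$ record, for each vertex, its value $\beta_\Pi$ and whether it lies on $\Pi$. An edge into $u\ne v_0$ extends $\Pi$ to a live path if and only if $\beta_\Pi(u)+|\Pi|<L$, which gives (C1). An Even–Shiloach tree maintains distances up to $L$ under edge deletions deterministically in total time $O(Le)$ [12, 13], which gives (C3) with $U\in O(Le)$.

For (C2), write $\beta$ and $\mathrm{dist}$ for the values at $\Pi^-$. Start the isolated execution with barriers $b'=\beta$ and with the vertices of $\Pi^-$ flagged as lying on the path. We maintain
$$b'[x]=\max\{b[x],\beta(x)\}\qquad\text{for all }x\notin\Pi^-,$$
which holds initially by the cited result. Given this relation, a sequential call at $x$ whose path has $h$ edges is omitted when $\beta(x)+h>L$. Otherwise it is also made by the isolated execution, provided that its parent is.

Consider an omitted call at $x$ with $\beta(x)+h>L$. Let this call, or one of its descendants, be a call at $y$ whose path has $h'\ge1$ edges. The triangle inequality gives
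$$\mathrm{dist}(y)+h'\ge\mathrm{dist}(x)+h>L.$$
So the call at $y$ fails and raises $b[y]$ to $L-h'+1\le\beta(y)$. The relation is unchanged.

A failing call made by both executions assigns the value $L-h+1>\beta(x)$ in both, which also preserves the relation. In the closing phase of a successful call, every value $\ell$ assigned to or proposed for a vertex $w$ is the length of a walk from $w$ to $v_0$ that avoids $\Pi^-\setminus\{v_0\}$. Hence $\ell\ge\beta(w)$, and $b'[w]>\ell$ holds if and only if $b[w]>\ell$. The two propagations therefore coincide and preserve the relation.

This proves (C2), and the bounds follow from Theorem 2 and Lemma 3. ∎

## 7 Conclusions

The pruning of the Johnson algorithm depends on its order of exploration less than it appears to. The number of calls is the same for every order of the adjacency lists, and everything a branch can learn from earlier branches is contained in a set determined by its own path. Computing these sets alongside the search gives a parallel algorithm whose work is proportional to the sequential time on every input and whose depth is $O(e^{1+\varepsilon})$. The same method applies to closing times and, with $Le$ in place of $e$, to barriers.

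We have not evaluated certify-and-split experimentally. We also do not know whether work $O(T_{\rm seq})$ is compatible with depth $O(e)$, or with depth close to $n$ on dense graphs.
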